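# The Propagation-Separation Approach: A short proof of propagation under piecewise boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article revisits the main theorem of Becker (2013), which bounds the error of the simplified Propagation-Separation algorithm for locally varying parameter functions with sharp discontinuities. The original proof controls every iteration step and rests on an exponential inequality for weighted sums of non-identically distributed observations. We show that convexity and Chernoff's bound for a single observation suffice, because accurate initial estimates keep the regions separated for all time. The resulting bound has a better exponent and no factor that grows with the number of iterations. As in the original proof, the propagation condition is applied within each region. An example shows that the theorem is false if the condition is imposed on the whole design only.

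## 1. Introduction

Local averaging reduces noise, but it blurs discontinuities unless the weights adapt to the data. The Propagation-Separation Approach of Polzehl and Spokoiny (2006) computes such weights iteratively from the preceding estimates. It is meant to average freely within regions of small variability (propagation) and not at all across their borders (separation).

Becker and Mathé (2013) studied the algorithm without its memory step for piecewise constant parameter functions. Becker (2013, Thm. 3.9) extended their result to functions with piecewise bounded variability. Both proofs alternate between the two properties: accuracy in one step gives separation in the next, which gives accuracy again outside a further exceptional event. After $k_0$ steps, this costs a factor $k_0+1$, which Becker and Mathé (2013, Rem. 3.6) suspected to be avoidable. The extension also uses the general exponential bound of Polzehl and Spokoiny (2006, Thm. 6.1), together with a localization argument to verify its hypothesis. We know of no other proof.

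Here, we run the algorithm on each region by itself. Every estimate of this auxiliary run lies in the convex hull of the observations of its region. The hypothesis of the theorem for the *initial* step already places these hulls so far apart that the actual algorithm coincides with the auxiliary run. Hence, the intermediate steps need no probabilistic analysis. The underlying principle, that averaging cannot close a gap between groups, is familiar from bounded confidence models (Hegselmann and Krause, 2002). Convex hulls play a similar role for the blurring mean shift (Chen, 2013, Lem. 1).

Section 2 fixes the model, and Section 3 states the theorem. Section 4 explains on which designs the propagation condition has to hold, and Section 5 compares the two proofs. Two elementary lemmas are proved in Appendix A, and the main proofs follow in Appendix B. No result of the cited articles is used.

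## 2. Model and methodology

We keep the setting of Becker (2013).

**Notation 2.1** (Setting). Let $X_1,\dots,X_n$ be deterministic points of a metric space $(\mathcal X,\delta)$. Let $\Theta\subseteq\mathbb R$ be an interval, $\theta:\mathcal X\to\Theta$ the parameter function, and $\theta_i:=\theta(X_i)$. We observe independent variables $Y_i\sim\mathbb P_{\theta_i}$. We take the design points to be distinct; Remark B.1 covers repeated points.

**Assumption 1** (Local exponential family model). The law $\mathbb P_\theta$ has the density $p(y)\exp[T(y)C(\theta)-B(\theta)]$ with respect to a fixed $\sigma$-finite measure. Here, $B,C\in C^2(\Theta,\mathbb R)$, the function $C$ is strictly increasing, $B'(\theta)=\theta C'(\theta)$, and $\mathbb E_\theta T(Y)=\theta$.

We write $T_i:=T(Y_i)$, and $I:=C'$ denotes the Fisher information. The Kullback-Leibler divergence equals

$$
\mathcal{KL}(x,y)=x[C(x)-C(y)]-[B(x)-B(y)]=\int_y^x(x-s)I(s)\,ds. \tag{2.1}
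$$

It is convex in $x$, since its second derivative is $I(x)$. We abbreviate $d:=\mathcal{KL}^{1/2}$. The algorithm evaluates $\mathcal{KL}$ at the $T_i$, so these are understood to lie in the closure $\overline\Theta$. At an end point of $\Theta$, the divergence is given by the improper integral in (2.1).

**Algorithm 1** (Simplified Propagation-Separation algorithm). Fix $\lambda>0$, bandwidths $0<h^{(0)}<\dots<h^{(k^*)}$, and non-increasing kernels $K_{\rm loc},K_{\rm ad}:[0,\infty)\to[0,1]$ with support $[0,1)$ and value $1$ at zero. Put

$$
\overline w_{ij}^{(k)}:=K_{\rm loc}\big(\delta(X_i,X_j)/h^{(k)}\big),\qquad \overline N_i^{(k)}:=\sum_j\overline w_{ij}^{(k)} .
$$

For $k=0,\dots,k^*$, compute

$$
\tilde N_i^{(k)}:=\sum_j\tilde w_{ij}^{(k)},\qquad \tilde\theta_i^{(k)}:=\sum_j\tilde w_{ij}^{(k)}T_j/\tilde N_i^{(k)},
$$

where $\tilde w_{ij}^{(0)}:=\overline w_{ij}^{(0)}$ and, for $k\ge1$,

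$$
\tilde w_{ij}^{(k)}:=\overline w_{ij}^{(k)}\,K_{\rm ad}\Big(\tilde N_i^{(k-1)}\,\mathcal{KL}\big(\tilde\theta_i^{(k-1)},\tilde\theta_j^{(k-1)}\big)/\lambda\Big). \tag{2.2}
$$

## 3. Theoretical properties under piecewise boundedness

### 3.1. Inhomogeneous propagation condition

Fix $\epsilon>0$, $\varphi_0\ge0$, and $\Theta^*\subseteq\Theta$. A vector $\vartheta$ with entries in $\Theta^*$ has *bounded variability* if $\mathcal{KL}(\vartheta_j,\vartheta_l)\le\varphi_0^2$ for all $j,l$. For observations with parameter vector $\vartheta$, we set

$$
\mathcal E\tilde\theta_i^{(k)}:=\sum_j\tilde w_{ij}^{(k)}\vartheta_j/\tilde N_i^{(k)}.
$$

**Definition 3.1** (Becker, 2013, Def. 3.3). The bandwidth $\lambda$ satisfies the *inhomogeneous propagation condition* on a given design if, for Algorithm 1 on that design, the quantile

$$
\hat{\mathfrak Z}_\lambda(k,p;\vartheta,i):=\inf\Big\{t>0:\ \mathbb P_\vartheta\Big(\overline N_i^{(k)}\mathcal{KL}\big(\tilde\theta_i^{(k)},\mathcal E\tilde\theta_i^{(k)}\big)>t\Big)\le p\Big\}
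$$

is non-increasing in $k$ for every $p\in(\epsilon,1)$, every $i$, and every $\vartheta$ of bounded variability.

**Notation 3.2.** Fix $\varkappa\ge1$. A compact interval in $\Theta$ is *admissible* if $0<\max I\le\varkappa^2\min I$ on it. Following Becker (2013, Not. A.9), we set

$$
\breve p_{\varkappa,0}:=\sup_{\vartheta}\ \inf_{\Theta'}\ \mathbb P_\vartheta\Big(\exists\, i,j:\ C^{-1}\big[C(\vartheta_j)+C(T_i)-C(\vartheta_i)\big]\notin\Theta'\Big).
$$

The supremum runs over all $\vartheta\in(\Theta^*)^n$ of bounded variability, and the infimum over all admissible $\Theta'$ which contain the entries of $\vartheta$. We will only need constant vectors $\vartheta$, for which the event reads $\{\exists\, i: T_i\notin\Theta'\}$.

### 3.2. Parameter functions with sharp discontinuities

**Assumption 2.** The space $\mathcal X$ is partitioned into convex regions, and $\mathcal V_i$ denotes the region containing $X_i$. There are constants $\phi_i>\varphi_0$ such that

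$$
\mathcal{KL}(\theta_i,\theta_j)\le\varphi_0^2\quad\text{if }X_j\in\mathcal V_i,\qquad\quad
\mathcal{KL}(\theta_i,\theta_j)>\phi_i^2\quad\text{if }X_j\notin\mathcal V_i .
$$

The convexity of the regions will not be used.

**Notation 3.3.** The effective sample size and its local minimum are

$$
\overline n_i^{(k)}:=\sum_{j:\,X_j\in\mathcal V_i}\overline w_{ij}^{(k)},\qquad n_i^{(k)}:=\min\big\{\overline n_j^{(k)}:\overline w_{ij}^{(k)}>0\big\}.
$$

For $z>0$, we define the events

$$
\mathcal B^{(k)}(z):=\bigcap_{i=1}^n\Big\{\overline n_i^{(k)}\mathcal{KL}\big(\tilde\theta_i^{(k)},\theta_i\big)\le z\Big\},
$$

$$
M^{(k)}(z):=\bigcap_{k'=0}^{k-1}\bigcap_{i=1}^n\Big\{\phi_i>\varkappa\Big[\sqrt{\lambda/\tilde N_i^{(k')}}+2\sqrt{z/n_i^{(k')}}\Big]\Big\},
$$

where $M^{(0)}(z)$ is the sure event.

**Theorem 3.4** (Propagation under piecewise boundedness). *Let Assumptions 1 and 2 hold, and let $\{\theta_i\}_{i=1}^n\subseteq\Theta^*\subseteq\Theta_\varkappa$ for an admissible interval $\Theta_\varkappa$. Suppose that $\lambda$ satisfies the inhomogeneous propagation condition on the design points of each region, and that $\overline w_{ij}^{(0)}=0$ whenever $X_i\ne X_j$. Fix $k_0\in\{0,\dots,k^*\}$, and define $\varphi\ge0$ by $\varphi^2=\varphi_0^2\max_i\overline n_i^{(k_0)}$.*

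*If $z>\varkappa^2\varphi^2$ and $\mathbb P(M^{(k_0)}(z))>0$, then, with $r:=\sqrt z/\varkappa-\varphi$,*

$$
\mathbb P\big(\mathcal B^{(k_0)}(z)^c\big)\le\breve p_{\varkappa,0}+\min\{k_0+1,2\}\,\max\big\{2ne^{-r^2},n\epsilon\big\}. \tag{3.1}
$$

*In particular,*

$$
\mathbb P\big(\mathcal B^{(k_0)}(z)\,\big|\,M^{(k_0)}(z)\big)\ge1-\frac{\breve p_{\varkappa,0}+(k_0+1)\max\{2ne^{-r^2/\varkappa^2},n\epsilon\}}{\mathbb P(M^{(k_0)}(z))}. \tag{3.2}
$$

Inequality (3.2) is the assertion of Becker (2013, Thm. 3.9). The proof is given in Appendix B.

## 4. The design in the propagation condition

The propagation condition depends on the design to which it refers. The statement in Becker (2013) does not say that it is required on the regions. The proof there, however, applies it to the algorithm restricted to $\mathcal V_i$, with $\overline n_i^{(k)}$ in place of $\overline N_i^{(k)}$. Theorem 3.4 makes this requirement explicit. The alternative reading would be to impose the condition on $\{X_1,\dots,X_n\}$ only, and under that reading the assertion is false.

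**Proposition 4.1.** *There is a Gaussian model with four design points on the real line in which $\lambda$ satisfies the inhomogeneous propagation condition on the whole design, all hypotheses of Theorem 3.4 other than the condition on the regions hold, and (3.2) fails.*

## 5. Discussion

### 5.1. Which parts of the original proof are avoided?

In the numbering of Becker (2013), the original argument leads from the imported Theorem A.6 to Theorem A.12, and via Corollary A.11 to Proposition 3.5. It then decomposes the exceptional event according to the first inaccurate iteration, and applies the separation and propagation results in each step.

The present proof needs no concentration inequality for weighted sums, and no such decomposition. Three elementary ingredients are retained and proved below:

- the passage from quantiles to tails (Becker and Mathé, 2013, Prop. 3.1);
- the splitting of the error at $\mathcal E\tilde\theta_i^{(k)}$ (Becker, 2013, Prop. 3.5);
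- the use of an approximate triangle inequality for separation (Polzehl and Spokoiny, 2006, Lem. 5.2 and Thm. 5.9).

### 5.2. Do we need the conditioning?

For distinct design points, we do not. It holds $\tilde N_i^{(k)}\ge1$ and $n_i^{(k)}\ge1$, with equality for $k=0$. Hence, the conditions with $k'=0$ in $M^{(k_0)}(z)$ imply all others. For $k_0\ge1$, the event $M^{(k_0)}(z)$ is therefore sure if $\phi_i>\varkappa(\sqrt\lambda+2\sqrt z)$ for all $i$, and empty otherwise.

This also marks the scope of the theorem, in its original form as well as here. It concerns discontinuities which can be detected from single observations. Smaller ones, which only become visible after some smoothing, call for a different result.

## Appendix A. Auxiliary results

Let $I_+$ be the maximum of $I$ on $\Theta_\varkappa$, and let $J$ be the union of all admissible intervals which meet $\Theta_\varkappa$. Then $J$ is an interval containing $\Theta_\varkappa$, and

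$$
I\ge I_+/\varkappa^2\ \text{ on }\Theta_\varkappa,\qquad I\ge I_+/\varkappa^4\ \text{ on }J. \tag{A.1}
$$

The first lemma is a variant of Polzehl and Spokoiny (2006, Lem. 5.2).

**Lemma A.1.** *For $a,b\in\Theta_\varkappa$ and $x,y\in J$, it holds*

1. $d(x,b)\le\varkappa\,[d(x,a)+d(a,b)]$;
2. $d(a,b)\le\varkappa\,[d(x,a)+\min\{d(x,y),d(y,x)\}+d(y,b)]$.

*Proof.* (1) Splitting the integral (2.1) at $a$ gives the usual three-point identity

$$
\mathcal{KL}(x,b)=\mathcal{KL}(x,a)+\mathcal{KL}(a,b)+(x-a)[C(a)-C(b)].
$$

By (2.1) and (A.1), we have $(x-a)^2\le2\varkappa^4\mathcal{KL}(x,a)/I_+$. Moreover,

$$
[C(a)-C(b)]^2=2\int_b^a[C(a)-C(s)]I(s)\,ds\le2I_+\mathcal{KL}(a,b).
$$

Hence, the last term of the identity is at most $2\varkappa^2d(x,a)d(a,b)$, which proves (1).

(2) The three segments from $a$ to $x$, from $x$ to $y$, and from $y$ to $b$ cover the segment $S$ from $a$ to $b$. If a segment with end points $u,v$ meets $S$ in length $\ell$, then (2.1) and (A.1) give $\varkappa\,d(u,v)\ge\ell\sqrt{I_+/2}$. Sum over the three segments, and use $d(a,b)\le|a-b|\sqrt{I_+/2}$. ∎

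The second lemma is the bound of Chernoff (1952). Apart from Remark B.1, only $m=1$ is needed.

**Lemma A.2.** *Let $\overline T$ be the mean of $m$ independent copies of $T(Y)$, where $Y\sim\mathbb P_\theta$. Then $\mathbb P(m\,\mathcal{KL}(\overline T,\theta)>t)\le2e^{-t}$ for all $t>0$.*

*Proof.* For $u\in\Theta$, put $\ell_u(x):=m\int_\theta^u(x-s)I(s)\,ds$. Then $\exp\ell_u(\overline T)$ is a likelihood ratio and has expectation one. Let $G:=\{x\in\overline\Theta: x>\theta,\ m\,\mathcal{KL}(x,\theta)>t\}$. For $x\in G$, there is $u>\theta$ with $\ell_u(x)>t$: take $u=x$, or $u$ close to $x$ if $x\notin\Theta$. Since $\ell_u$ is increasing, Markov's inequality gives $\mathbb P(\overline T\ge x)\le e^{-t}$. Taking $x=\min G$, or letting $x\downarrow\inf G$, we get $\mathbb P(\overline T\in G)\le e^{-t}$. The side $x<\theta$ is symmetric. ∎

## Appendix B. Proofs

### Proof of Theorem 3.4

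Run Algorithm 1 on each region separately, using the given observations. Denote the results of this auxiliary run by $\check\theta_i^{(k)}$, $\check N_i^{(k)}$, and $\mathcal E\check\theta_i^{(k)}$. Its non-adaptive weights sum to $\overline n_i^{(k)}$. We set

$$
W_i^{(k)}:=\overline n_i^{(k)}\mathcal{KL}\big(\check\theta_i^{(k)},\mathcal E\check\theta_i^{(k)}\big),\qquad
A:=\bigcap_{i=1}^n\big\{T_i\in J,\ W_i^{(0)}\le r^2,\ W_i^{(k_0)}\le r^2\big\}.
$$

We bound $\mathbb P(A^c)$, and then show that $A\subseteq\mathcal B^{(k_0)}(z)$.

*Step 1: The probability of $A$.* Since $W_i^{(0)}=\mathcal{KL}(T_i,\theta_i)$, Lemma A.2 gives $\mathbb P(W_i^{(0)}>r^2)\le2e^{-r^2}$. Put $q:=\max\{2e^{-r^2},\epsilon\}$. For each $p\in(q,1)$, the quantile in Definition 3.1 for the region $\mathcal V_i$ is thus at most $r^2$ in step $0$. By the propagation condition, the same holds in step $k_0$. Hence, $\mathbb P(W_i^{(k_0)}>r^2)\le q$.

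Next, let $l$ minimize $\mathbb P(T_l\in J)$. Every admissible interval containing $\theta_l$ lies in $J$. Independence and Notation 3.2, applied to the constant vector $(\theta_l,\dots,\theta_l)$, therefore yield

$$
\mathbb P(\exists\, i:T_i\notin J)\le1-\mathbb P(T_l\in J)^n\le\breve p_{\varkappa,0}.
$$

By the union bound, $\mathbb P(A^c)$ is at most the right-hand side of (3.1). From now on, we argue on $A$.

*Step 2: The auxiliary run is accurate.* Let $k\in\{0,k_0\}$ and $X_j\in\mathcal V_i$. Being weighted means, $\check\theta_j^{(k)}$ lies in $J$, and $\mathcal E\check\theta_j^{(k)}$ lies in $\Theta_\varkappa$. Assumption 2 and the convexity of $\mathcal{KL}(\cdot,\theta_i)$ give $d(\mathcal E\check\theta_j^{(k)},\theta_i)\le\varphi_0$. Since $\overline n_j^{(k)}\varphi_0^2\le\varphi^2$, Lemma A.1(1) shows that

$$
\sqrt{\overline n_j^{(k)}}\;d\big(\check\theta_j^{(k)},\theta_i\big)\le\varkappa(r+\varphi)=\sqrt z. \tag{B.1}
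$$

For $k=k_0$ and $j=i$, this is the inequality in $\mathcal B^{(k_0)}(z)$, with $\check\theta$ in place of $\tilde\theta$.

*Step 3: The two runs coincide.* They agree in step $0$, so let $k_0\ge1$. The event $M^{(k_0)}(z)$ is non-empty, and its conditions with $k'=0$ are deterministic. They state that

$$
\phi_i>\varkappa\big(\sqrt\lambda+2\sqrt z\big)\qquad\text{for all }i. \tag{B.2}
$$

For $k=0$, inequality (B.1) says that $d(T_j,\theta_i)\le\sqrt z$ for all $X_j\in\mathcal V_i$. Each $\check\theta_i^{(k)}$ is a weighted mean of these $T_j$. So it lies in $J$ and, by convexity, satisfies $d(\check\theta_i^{(k)},\theta_i)\le\sqrt z$ for *every* $k$. For $X_j\notin\mathcal V_i$, Lemma A.1(2) and (B.2) now give

$$
d\big(\check\theta_i^{(k)},\check\theta_j^{(k)}\big)\ge d(\theta_i,\theta_j)/\varkappa-2\sqrt z>\sqrt\lambda .
$$

Each point has weight one in its own estimate, so $\check N_i^{(k)}\ge1$. Thus formula (2.2), evaluated at the auxiliary run, assigns weight zero to every pair from different regions. The auxiliary run therefore solves the recursion of Algorithm 1 on the whole design, and $\tilde\theta_i^{(k)}=\check\theta_i^{(k)}$ for all $i$ and $k$.

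This proves (3.1). Inequality (3.2) follows from $\mathbb P(\mathcal B^c\mid M)\le\mathbb P(\mathcal B^c)/\mathbb P(M)$ and $\varkappa\ge1$. ∎

**Remark B.1** (Repeated design points). Suppose that $X_i$ occurs $m_i$ times. Then $\check\theta_i^{(0)}$ is a mean of $m_i$ identically distributed variables, and $\overline n_i^{(0)}=n_i^{(0)}=\tilde N_i^{(0)}=m_i$. Steps 1 and 2 remain valid, using Lemma A.2 with $m=m_i$. Coinciding points have equal estimates, so $\check N_i^{(k)}\ge m_i$.

In Step 3, consider two regions. Let $X_l$ have the least multiplicity $m$ in their union, and let $X_{l'}$ belong to the other region. By (B.1) and convexity, all auxiliary estimates in $\mathcal V_l$ satisfy $d(\cdot,\theta_l)\le\sqrt{z/m}$, and likewise for $l'$. Condition (B.2) becomes $\phi_l>\varkappa(\sqrt\lambda+2\sqrt z)/\sqrt m$. By Lemma A.1(2), the divergence between estimates from the two regions exceeds $\lambda/m$ in either order. The weights between the regions vanish as before.

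### Proof of Proposition 4.1

*The model.* Let $\mathbb P_\theta=\mathcal N(\theta,1)$ with $\Theta=\mathbb R$, so that $\mathcal{KL}(x,y)=(x-y)^2/2$, $\varkappa=1$, and $\breve p_{\varkappa,0}=0$. Take $X_i=i\in\mathbb R$ for $i=1,\dots,4$, and $k^*=k_0=1$, $h^{(0)}=1$, $h^{(1)}=4$. Let both kernels equal $1/2$ on $(0,1)$.

The regions are $(-\infty,5/2)$ and $[5/2,\infty)$, on which $\theta(\cdot)$ equals $0$ and $\lambda$, respectively. We choose $\Theta^*=\Theta_\varkappa=[0,\lambda]$, $\phi_i=\lambda/2$, and $\varphi_0^2=2/3$. Then $\overline N_i^{(1)}=5/2$, $\overline n_i^{(1)}=3/2$, and $\varphi=1$.

Write $\xi_j$ for the noise in $Y_j$, and $\xi$ for a standard normal variable. Put $\epsilon:=2e^{-(\sqrt z-1)^2}$, and fix $z>1$ so large that

$$
\mathbb P\big(\tfrac{51}{100}\,\xi^2>z\big)>8\epsilon. \tag{B.3}
$$

This is possible because the logarithms of the two sides are asymptotic to $-\frac{50}{51}z$ and $-z$. For all large $\lambda$, Assumption 2 holds and $M^{(1)}(z)$ is the sure event. Inequality (3.2) then asserts that $\mathbb P(\mathcal B^{(1)}(z)^c)\le8\epsilon$.

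*The assertion fails.* As $\lambda\to\infty$, the weights $(\tilde w_{1j}^{(1)})_j$ equal $(1,\frac14,0,0)$ with probability tending to one. In that case,

$$
\overline n_1^{(1)}\mathcal{KL}\big(\tilde\theta_1^{(1)},\theta_1\big)=\frac34\Big(\frac{4\xi_1+\xi_2}{5}\Big)^2 .
$$

The right-hand side has the law of $\frac{51}{100}\xi^2$. By (B.3), we get $\mathbb P(\mathcal B^{(1)}(z)^c)>8\epsilon$ for all large $\lambda$.

*The condition holds on the whole design.* Let $\vartheta$ have bounded variability, and fix $i$. Put

$$
L:=\sqrt{5/2}\;\frac{4\xi_i+\sum_{j\ne i}\xi_j}{7},\qquad \sigma^2:=\operatorname{Var}L=\frac{95}{98}<1 .
$$

By Gaussian regression, $\xi_j=\beta_jL+R_j$ with constants $\beta_j$ and a vector $R$ independent of $L$.

Let $F(s):=\mathbb P(|\xi|\le s)$, and define $s_\epsilon$ by $F(s_\epsilon)=1-\epsilon$. The quotient $F(s/\sigma)/F(s)$, extended by $1/\sigma$ at zero, is continuous and larger than one on $[0,s_\epsilon]$. Hence, there is $\rho<\infty$ such that

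$$
\mathbb P\big(\max_j|R_j|\le\rho\big)\,F(s/\sigma)\ge F(s)\qquad\text{for }0\le s\le s_\epsilon .
$$

On the event $\{\max_j|R_j|\le\rho,\ |L|\le s_\epsilon\}$, the differences $Y_i-Y_j$, $j\ne i$, are almost surely non-zero, and they are bounded uniformly in $\lambda$ and $\vartheta$. For all large $\lambda$, it follows on this event that $\tilde w_{ij}^{(1)}=1/4$ for $j\ne i$, and therefore

$$
W:=\overline N_i^{(1)}\mathcal{KL}\big(\tilde\theta_i^{(1)},\mathcal E\tilde\theta_i^{(1)}\big)=L^2/2 .
$$

By independence, $\mathbb P_\vartheta(W\le s^2/2)\ge F(s)$ for $0\le s\le s_\epsilon$. Given $p\in(\epsilon,1)$, choose $s$ with $F(s)=1-p$. Then

$$
\hat{\mathfrak Z}_\lambda(1,p;\vartheta,i)\le s^2/2=\hat{\mathfrak Z}_\lambda(0,p;\vartheta,i),
$$

which is the propagation condition on the whole design. ∎
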